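# CONVEX MINIMIZATION OVER FIXED POINT SETS IN HILBERT SPACE: A UNIVERSAL HALPERN-LIONS-REICH-LIKE METHOD AND THE NUMBER OF LIMITS NEEDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous convex function on a real Hilbert space of dimension at least three. We determine when some algorithm, knowing a nonexpansive mapping $T$ only through its values, converges in norm to a minimizer of $f$ over $Fix(T)$ whenever a minimizer exists. Such an algorithm, deterministic or randomized, exists if and only if every sublevel set of $f$ above the infimum is strongly exposed by each of its support functionals. In that case one explicit Halpern-Lions-Reich-like iteration succeeds. A parallel criterion holds for weak convergence, and we classify the solvable quadratic objectives. In particular, no such algorithm exists for a nonzero linear function or for the $\ell^1$-norm on $\mathbb R^3$. Finally, in dimension at least $k+2$, minimizing $k$ linearly independent linear functionals successively over $Fix(T)$ requires exactly $k+1$ iterated limits.

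**Key Words and Phrases:** Halpern-Lions-Reich-like algorithm, nonexpansive mapping, quadratic minimization, hierarchical problem, strongly exposed point, iterated limits.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 65J15, 90C25, 03E15.

## 1. Introduction

In 1967, Halpern [10] showed how to approximate the fixed point of a nonexpansive mapping $T$ on a Hilbert space $H$ that is nearest to a given anchor. His iteration thus solves a special case of the problem
$$\min\{f(x):\ x\in Fix(T)\}.\tag{1.1}$$
Yamada [21] treated smooth strongly convex $f$, and Xu [19] treated the quadratic
$$f(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle\tag{1.2}$$
with $A$ *strongly positive*, that is, $\langle Ax,x\rangle\ge c\|x\|^2$ for some $c>0$.

Al-Rumaih, Chebbi and Xu [1] studied the Halpern-Lions-Reich-like step $x\mapsto\alpha_nu+\beta_nx+\gamma_nTx$. From it they derived the algorithm
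$$x_{n+1}=(I-\lambda_nA)\big(\beta_nx_n+(1-\beta_n)Tx_n\big)+\lambda_nb.\tag{1.3}$$
They proved that, for strongly positive $A$, it converges in norm to the solution of (1.1)–(1.2) provided only that
$$\lambda_n,\beta_n\in(0,1),\qquad\lambda_n\to0,\qquad\sum_n\lambda_n=\infty,\qquad\inf_n\beta_n(1-\beta_n)>0.\tag{1.4}$$

Many authors have tried to dispense with strong convexity. In finite dimensions and under boundedness assumptions, the distance from the iterates to the solution set can be made to tend to zero (Ogura and Yamada [17], Solodov [18]). Convergence of the iterates themselves has been obtained under further hypotheses, such as error bounds or conditions linking the parameters to the problem or to the iterates. See Cabot [6] and Attouch and Czarnecki [2] for hierarchical minimization, Moudafi and Maingé [15] and Xu [20] for hierarchical fixed point problems, and Iiduka [12] for three-level problems. Rates under error bounds are given in [7]. Zhang, Chen, Xu and Zhang [22] showed that zero-respecting first-order methods cannot approximate the optimal value of a general simple bilevel problem within a prescribed number of steps. This does not exclude convergence without a rate.

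Problem (1.1) can always be solved with *two* limits: minimize $f+\varepsilon\|\cdot\|^2$ by iteration, and then let $\varepsilon\to0$. Iterated limits also appear in [1], where an erroneous convergence proof is traced to an interchange of two of them. This suggests two questions. For which $f$ can the two limits be replaced by one, using any algorithm at all? How many limits does a problem with several levels need?

We answer the first question for all continuous convex $f$ when $\dim H\ge3$. The answer is a geometric condition on the sublevel sets, and a single Halpern-Lions-Reich-like algorithm works whenever any algorithm does (Theorem 3.2). For a nonzero quadratic, the condition is that $A\ge0$ and that $A+b\otimes b$ be strongly positive, and then (1.3) itself converges (Theorem 4.1). We answer the second question for hierarchies of convex quadratics having a common direction of constancy, under a lower bound on the dimension (Theorem 5.4). The number of limits needed can be arbitrarily large, even for linear objectives in Euclidean spaces.

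Counting limits is the idea behind the solvability complexity index of Hansen [11]; see also [4]. Colbrook [8] used the Baire hierarchy to bound that index from below for spectral problems. Neumann [16] showed that fixed point sets of computable nonexpansive mappings can encode convex sets given by outer approximations. We use both ideas. An additional difficulty here is that evaluations are exact, so an algorithm can certify that a point is fixed. Lemma 2.3 deals with this.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, nonexpansive mappings are defined on all of $H$, and $\tau$ is either the norm or the weak topology. We use the following standard facts [3].

If $T$ is nonexpansive, then $Fix(T)$ is closed and convex and $I-T$ is monotone. If $y_n-Ty_n\to0$, then every weak limit of a subsequence of $\{y_n\}$ is a fixed point (demiclosedness).

For a continuous convex $\varphi:H\to\mathbb R$, the *proximal mapping* $\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1}$ is nonexpansive, and its fixed points are the minimizers of $\varphi$. Moreover,
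$$\|\operatorname{prox}_{\mu\varphi}z-\operatorname{prox}_{\lambda\varphi}z\|\le|1-\mu/\lambda|\,\|z-\operatorname{prox}_{\lambda\varphi}z\|,\qquad\lambda,\mu>0.\tag{2.1}$$

**Definition 2.1.** A continuous convex $f:H\to\mathbb R$ satisfies *condition* $(E_\tau)$ if, whenever $f(x)>\inf_Hf$ and $g\in\partial f(x)$,
$$f(y_n)\le f(x)\ \text{ and }\ \langle g,y_n-x\rangle\to0\quad\Longrightarrow\quad y_n\to x\ \text{ in }\tau.$$

For the norm topology, this says that each sublevel set above the infimum is strongly exposed by each of its support functionals. For balls, this property goes back to Fan and Glicksberg [9].

We next specify the algorithms allowed. A *procedure* evaluates $T$ at successive points and then stops and returns a point of $H$. Each evaluation point, the decision to stop, and the output are arbitrary functions of the values already obtained and of a random seed. The procedure may use complete knowledge of the objective and unlimited exact computation. We require only that, for each fixed $T$, the number of evaluations, the evaluation points and the output be (strongly) measurable functions of the seed. Deterministic procedures are therefore subject to no regularity assumption.

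A *$\tau$-seminorm* means a positive multiple of the norm if $\tau$ is the norm topology, and a function $|\langle h,\cdot\rangle|$ if $\tau$ is the weak topology. Random points $x_n$ *converge* to $x$ if $\nu(x_n-x)\to0$ in probability for every $\tau$-seminorm $\nu$.

**Definition 2.2.** A *method with $k$ limits* is a family of procedures indexed by $\mathbb N^k$, with outputs $x_{n_1,\dots,n_k}(T)$. It *converges on $T$* if all its procedures stop almost surely and the successive limits in
$$x_\infty(T)=\lim_{n_1\to\infty}\cdots\lim_{n_k\to\infty}x_{n_1,\dots,n_k}(T)$$
exist. It *solves a problem in $\tau$* if, for every nonexpansive $T$ for which the problem has a solution, it converges on $T$ and $x_\infty(T)$ is almost surely a solution.

Every iterative algorithm that evaluates $T$ finitely often per step is a method with one limit.

Let $\Delta=\{0,1\}^{\mathbb N}$ be the Cantor space, and let $a|n$ be the word formed by the first $n$ digits of $a\in\Delta$. Continuous real functions on $\Delta$ are of Baire class $0$. Pointwise limits of sequences of functions of class $k$ are of class $k+1$. We use the Borel classes $\Sigma^0_k$ and $\Pi^0_k$, where $\Sigma_1^0$ consists of the open sets, and the following facts [13, §§22, 24].

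* (D1) A function of Baire class $1$ on $\Delta$ has a point of continuity.
* (D2) Under a function of Baire class $k$, preimages of open sets belong to $\Sigma^0_{k+1}$.
* (D3) There is a $\Sigma^0_k$ set $U\subset\Delta\times\Delta$ whose sections $\{a':(a,a')\in U\}$ include all $\Sigma^0_k$ subsets of $\Delta$.
* (D4) Any two $\Sigma^0_k$ subsets of $\Delta$ contain respective disjoint $\Sigma^0_k$ subsets with the same union.

Call $\psi:H\to[0,1]$ a *test function* if $|\psi(x)-\psi(y)|\le\nu(x-y)$ for some $\tau$-seminorm $\nu$. All our lower bounds rest on the next lemma.

**Lemma 2.3.** *Let $H=H_0\oplus\mathbb Re$, where $H_0$ is a closed hyperplane and the sum need not be orthogonal. For each finite binary word $\sigma$, let $K_\sigma\subset H_0$ be closed and convex. Suppose that the sets $C_a=\bigcap_nK_{a|n}$, $a\in\Delta$, are bounded and all meet one fixed ball. Let $\eta$ be a continuous affine function on $H_0$ which is nonnegative on every $C_a$, and suppose that $G=C_a\cap\{\eta=0\}$ is independent of $a$.*

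*Consider a method with $k$ limits that converges on every proximal mapping with a nonempty bounded fixed point set. Then there are $v\in[0,1]$ and proximal mappings $T_a$ with*
$$Fix(T_a)=F_a:=\{x+v\eta(x)e:\ x\in C_a\}$$
*such that $a\mapsto\mathbb E\,\psi(x_\infty(T_a))$ is of Baire class $k$ for every test function $\psi$.*

**Proof.** 1. *The mappings.* For the moment let $v\in[0,1]$ be arbitrary, and put $v_n=2^{-n}\lfloor2^nv\rfloor$. The closed convex sets
$$L_{a,n}=\{x+\zeta e:\ x\in K_{a|n},\ |\zeta-v_n\eta(x)|\le2^{-n}\eta(x)\}$$
have intersection $F_a$. Define
$$\varphi_a=\sup_{j\ge0}2^{-j}\operatorname{dist}(\cdot,L_{a,j})^2,\qquad\varphi_{a,n}=\max_{0\le j\le n}2^{-j}\operatorname{dist}(\cdot,L_{a,j})^2.$$
These functions are convex and lie between $0$ and $\operatorname{dist}(\cdot,F_a)^2$, so they are continuous. Let $T_a$ and $T_{a,n}$ be their proximal mappings. Then $Fix(T_a)=F_a$, and $\partial\varphi_a=\{0\}$ on $F_a$.

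2. *Most values depend on finitely many digits.* Put
$$\Gamma_v=\{x+v\eta(x)e:\ x\in H_0,\ \eta(x)\ne0\}.$$
We claim that for $z\notin\Gamma_v$ and $a\in\Delta$ there is $n_0$ such that
$$T_{a'}z=T_{a,n}z=T_az\quad\text{whenever }n\ge n_0\text{ and }a'|n_0=a|n_0.\tag{2.2}$$
If $z\in F_a$, then $z\in G$, and all these mappings fix $z$.

If $z\notin F_a$, then $y=T_az\notin F_a$, because $z-y\in\partial\varphi_a(y)$. Hence some term in the supremum defining $\varphi_a$ is bounded below by a positive constant on a ball $B$ around $y$. All the sets $F_{a'}$ meet one ball, say of radius $R$ about $0$. So for every $a'$ the $j$-th term is at most $2^{-j}(\|\cdot\|+R)^2$. Consequently, for large $n_0$, the three functions $\varphi_{a'}$, $\varphi_{a,n}$ and $\varphi_a$ coincide on $B$. Their subdifferentials at $y$ coincide, and (2.2) follows.

3. *Choice of $v$.* The mapping $T_{a,n}$ is determined by $a|n$ and $v_n$. Thus, as $a$, $n$ and $v$ vary, these mappings form a countable family $\mathcal T$. Run every procedure of the method on every member of $\mathcal T$, whether or not it stops. This produces countably many random evaluation points $x+\zeta e$.

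For each of them, the random variable $\zeta/\eta(x)$, defined where $\eta(x)\ne0$, has at most countably many atoms. Choose $v\in[0,1]$ different from all these atoms. Then, almost surely, none of these evaluation points lies in $\Gamma_v$.

4. *Continuity.* Fix $a$ and a procedure. Take a seed for which the last conclusion holds and the procedure stops on $T_a$, after evaluations at $z_1,\dots,z_J$. If $z_1,\dots,z_{j-1}\notin\Gamma_v$, then by (2.2) the point $z_j$ is also the $j$-th evaluation point on $T_{a,n}$ for large $n$. Hence $z_j\notin\Gamma_v$. By induction, (2.2) applies to all of $z_1,\dots,z_J$. So the procedure has the same output on $T_{a'}$ as on $T_a$ for all $a'$ near $a$.

By bounded convergence, $a\mapsto\mathbb E\,\psi(x_{n_1,\dots,n_k}(T_a))$ is continuous. Each of the $k$ limits commutes with $\mathbb E\,\psi$, which proves the lemma. $\square$

## 3. Convergence of a Halpern-Lions-Reich-like Algorithm

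Given $u,x_0\in H$, we follow the Halpern-Lions-Reich-like step by a proximal step:
$$z_n=\alpha_nu+\beta_nx_n+\gamma_nTx_n,\qquad x_{n+1}=\operatorname{prox}_{\lambda_nf}z_n,\qquad n\ge0.\tag{3.1}$$
We assume that

(i) $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$ and $\inf_n\beta_n\gamma_n>0$;

(ii) $0<\lambda_n\to0$, $\alpha_n/\lambda_n\to0$ and $\sum_n\alpha_n=\infty$.

One admissible choice is
$$\alpha_n=(n+2)^{-1/2},\qquad\beta_n=\gamma_n=\tfrac12(1-\alpha_n),\qquad\lambda_n=(n+2)^{-1/3}.\tag{3.2}$$

**Theorem 3.1.** *Let $f:H\to\mathbb R$ be continuous and convex, let $T$ be nonexpansive, and suppose that (1.1) has a solution.*

(a) *If $f$ satisfies $(E_{\rm norm})$ and* (i), (ii) *hold, then the sequence (3.1) converges in norm to a solution.*

(b) *If $f$ satisfies $(E_{\rm weak})$ and the parameters are (3.2), then it converges weakly to a solution.*

The subsequence argument in Step 2 below is in the spirit of Maingé [14].

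**Proof.** Let $S$ be the solution set. After a translation and the subtraction of a constant, the point of $S$ nearest to $u$ is $0$, and $f(0)=0$. By the optimality condition, there is $g\in\partial f(0)$ with $\langle g,p\rangle\ge0$ for all $p\in Fix(T)$.

1. *A basic inequality.* Put $\rho(x)=\langle x-Tx,x\rangle$. Since $\|Tx\|\le\|x\|$ and $I-T$ is monotone,
$$\|x-Tx\|^2\le2\rho(x),\qquad\rho(\theta x)\le\theta\rho(x)\quad(0\le\theta\le1).\tag{3.3}$$
In particular, $\|x-t(x-Tx)\|^2\le\|x\|^2-2t(1-t)\rho(x)$. Take $t=\gamma_n/(1-\alpha_n)$ and use the convexity of $\|\cdot\|^2$. With $c=2\inf_n\beta_n\gamma_n$, we get
$$\|z_n\|^2\le\alpha_n\|u\|^2+(1-\alpha_n)\|x_n\|^2-c\rho(x_n).$$
Since $z_n-x_{n+1}\in\lambda_n\partial f(x_{n+1})$,
$$2\lambda_nf(x_{n+1})\le2\langle z_n-x_{n+1},x_{n+1}\rangle=\|z_n\|^2-\|x_{n+1}\|^2-\|z_n-x_{n+1}\|^2.$$
Therefore
$$\|x_{n+1}\|^2+c\rho(x_n)+\tfrac12\|z_n-x_{n+1}\|^2+2\lambda_nf(x_{n+1})\le(1-\alpha_n)\|x_n\|^2+\alpha_n\|u\|^2.\tag{3.4}$$

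2. *Consequences of $\limsup_n\|x_n\|>r>0$.* Put $\mu_n=\alpha_n$ if $\inf_Hf=0$, and $\mu_n=\lambda_n$ otherwise. There is an infinite set $N$ of indices along which
$$R_n:=\|x_{n+1}\|\ge r,\qquad\|x_n\|^2\le\|x_{n+1}\|^2+o(\mu_n).\tag{3.5}$$
Indeed, otherwise some $\delta>0$ would satisfy $\|x_{n+1}\|^2\le\max\{r^2,\|x_n\|^2-\delta\mu_n\}$ for all large $n$. Since $\sum\mu_n=\infty$, this would force $\|x_n\|\le r$ eventually.

Combine (3.4) and (3.5) with $\alpha_n=o(\lambda_n)$ and $f(x_{n+1})\ge-\|g\|R_n$. Along $N$ we obtain
$$\limsup f(x_{n+1})\le0,\qquad\rho(x_n)+\|z_n-x_{n+1}\|^2=O(\lambda_nR_n).\tag{3.6}$$
Since $z_n-x_n=\alpha_n(u-x_n)-\gamma_n(x_n-Tx_n)$, it follows that $\|x_{n+1}-x_n\|=o(R_n)$.

Set $\theta_n=r/R_n$ and $y_n=\theta_nx_{n+1}$. Then $y_n-\theta_nx_n\to0$, and $\rho(\theta_nx_n)=O(\lambda_n)$ by (3.3). Using (3.3) again and the convexity of $f$, we find that along $N$
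$$\|y_n\|=r,\qquad y_n-Ty_n\to0,\qquad\limsup f(y_n)\le0.\tag{3.7}$$

3. *If $\inf_Hf=0$, then $x_n\to0$ in norm.* Here (3.4) shows that $\{x_n\}$ is bounded. Suppose that it does not tend to $0$, and apply Step 2. By (3.6), demiclosedness and weak lower semicontinuity, all weak cluster points of $\{z_n\}_{n\in N}$ lie in $S$. Hence $\limsup_{n\in N}\langle u,z_n\rangle\le0$. Also,
$$\|x_{n+1}\|^2\le\|z_n\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle u,z_n\rangle.$$
With (3.5), this gives $\|x_n\|^2\le2\langle u,z_n\rangle+o(1)$ along $N$. Thus $x_n\to0$ and $x_{n+1}\to0$ along $N$, contradicting $R_n\ge r$.

4. *Proof of* (a) *when $f(w)<0$ for some $w$.* Let $\{y_n\}$ be any bounded sequence with $y_n-Ty_n\to0$ and $\limsup f(y_n)\le0$. Demiclosedness gives $\liminf\langle g,y_n\rangle\ge0$, while $\langle g,y_n\rangle\le f(y_n)$. So $\langle g,y_n\rangle\to0$. Put
$$\varepsilon_n=\frac{\max\{f(y_n),0\}}{|f(w)|},\qquad\tilde y_n=(1-\varepsilon_n)y_n+\varepsilon_nw.$$
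Then
$$\tilde y_n-y_n\to0,\qquad\langle g,\tilde y_n\rangle\to0,\qquad f(\tilde y_n)\le0\ \text{ for large }n.\tag{3.8}$$
Under $(E_\tau)$ it follows that $y_n\to0$ in $\tau$. Under $(E_{\rm norm})$ this excludes (3.7) for every $r>0$, so $x_n\to0$.

5. *Proof of* (b) *when $f(w)<0$ for some $w$.* Weakly convergent sequences are bounded. Hence $(E_{\rm weak})$ implies that, for some $\delta>0$, the set $\{y:f(y)\le0,\ \langle g,y\rangle\ge-\delta\}$ is bounded. By (3.8), this excludes (3.7) for large $r$. So $\{x_n\}$ is bounded.

From (2.1) and (3.2) we now get
$$\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+O(1/n).$$
Induction gives $\|x_{n+1}-x_n\|=O(n^{-1/2})=o(\lambda_n)$. Then (3.4) yields $\rho(x_n)\to0$ and $\limsup f(x_n)\le0$ along the whole sequence. Step 4, applied with $y_n=x_n$, shows that $x_n\to0$ weakly. $\square$

Our main result says that no algorithm handles more objectives than (3.1).

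**Theorem 3.2.** *Let $\dim H\ge3$, let $f:H\to\mathbb R$ be continuous and convex, and let $\tau$ be the norm or the weak topology. The following are equivalent.*

(a) *$f$ satisfies $(E_\tau)$.*

(b) *The algorithm (3.1)–(3.2) solves (1.1) in $\tau$.*

(c) *Some method with one limit, possibly randomized, solves (1.1) in $\tau$.*

(d) *Some such method does so for all proximal mappings with nonempty bounded fixed point sets.*

**Proof.** Theorem 3.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c)$\Rightarrow$(d) is clear. Suppose that (d) holds and (a) fails.

After a translation and the subtraction of a constant, $f(0)=0>\inf_Hf$. Moreover, there are $g\in\partial f(0)$, a $\tau$-seminorm $\nu$ and points $y_i$ such that
$$f(y_i)\le0,\qquad\langle g,y_i\rangle\to0,\qquad\nu(y_i)\ge1.$$
Note that $g\ne0$. Dividing $y_i$ by $\nu(y_i)$, we may assume that $\nu(y_i)=1$.

1. *A spare direction.* If $\{y_i\}$ has a bounded subsequence, we may assume that $y_i\to y$ weakly. Since $\dim H\ge3$, we can choose $e\ne0$ orthogonal to $g$ and $y$.

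Otherwise $\tau$ is the weak topology, $\|y_i\|\to\infty$, and we may assume that $y_i/\|y_i\|\to d$ weakly. If $d\ne0$, then $f(d)\le0$ and $\langle g,d\rangle=0$. The constant sequence $d$, with $\nu=|\langle d,\cdot\rangle|/\|d\|^2$, then returns us to the bounded case.

If $d=0$, the Bessaga–Pełczyński selection principle [5] (a normalized weakly null sequence has a basic subsequence) lets us assume that the projections of the $y_i$ onto $g^\perp$ form a basic sequence. Discard the first term, and choose $0\ne e\in g^\perp$ orthogonal to all the others.

In either case, let $y_i'$ be the orthogonal projection of $y_i$ onto $Y=\{g,e\}^\perp$. Then $y_i-y_i'\to0$, and $\{y_i'\}$ is bounded or basic.

2. *A direction of descent.* The number
$$\kappa=\sup\{f(x)/\langle g,x\rangle:\ \langle g,x\rangle<0\}$$
lies in $(0,1]$. Choose $w$ with $\langle g,w\rangle<0$ and $f(w)<0.9\,\kappa\langle g,w\rangle$. Multiplying $f$ and $g$ by a positive constant, we arrange that $\kappa\langle g,w\rangle=-1$. Then
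$$f(x+tw)\ge-t\qquad(x\in g^\perp,\ t\ge0).\tag{3.9}$$
Choose $r>0$ so that $f\le-0.9$ on the closed ball $B(w,2r)$, and rescale $e$ so that $\|e\|\le r$. Put $H_0=Y\oplus\mathbb Rw$ and $\eta(y+tw)=t$ for $y\in Y$. Then $H=H_0\oplus\mathbb Re$.

Let $t_j=2^{-j}$ for $j\ge0$. For even $j$ put $c_j=0$. For odd $j$ put $c_j=(1-t_j)y'_{i(j)}$, where $i(j)$ increases so fast that
$$\|y_{i(j)}-y'_{i(j)}\|\le rt_j,\qquad\nu(y_{i(j)}-y'_{i(j)})\le t_j.$$
Thus $\nu(c_j)\le1$ for all $j$, and $\nu(c_j)\to1$ along the odd integers.

Set $p_j=c_j+t_jw$. For $v\in[0,1]$ we can write $p_j+vt_je=(1-t_j)y+t_jw'$, where $y$ is $0$ or $y_{i(j)}$ and $w'\in B(w,2r)$. Hence
$$f(p_j+vt_je)\le-0.9\,t_j.\tag{3.10}$$

3. *The convex sets.* Let
$$G_n=\overline{\operatorname{conv}}\big(\{0\}\cup\{p_j:j>n\}\big),\qquad G=\bigcap_nG_n.$$
Then $G\subset Y$. Projecting onto $Y$ along $w$ shows that $G\subset\overline{\operatorname{conv}}(\{0\}\cup\{c_j:j>n\})$ for every $n$. So $\nu\le1$ on $G$. Also $G$ is bounded: this is clear if $\{y_i'\}$ is bounded, and $G=\{0\}$ if $\{y_i'\}$ is basic.

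For a word $\sigma$ of length $n$, let $\ell(\sigma)\in\{1,\dots,n\}$ be the position of its last $1$, with $\ell(\sigma)=0$ if there is none. Define
$$K_\sigma=\overline{\operatorname{conv}}\big(\{p_{\ell(\sigma)}\}\cup G_n\big),\qquad C_a=\bigcap_nK_{a|n}.$$
If $a$ has infinitely many ones, then $C_a=G$. If $\ell(a|n)=j$ for all large $n$, then
$$C_a=\operatorname{conv}(\{p_j\}\cup G).\tag{3.11}$$
The inclusion $\supset$ holds because the sets $K_{a|n}$ decrease. For the converse, write $x\in C_a$ as $\lim_n(\theta_np_j+(1-\theta_n)q_n)$ with $q_n\in G_n$, and pass to a subsequence with $\theta_n\to\theta$. If $\theta<1$, then $q_n$ converges to a point of $G$. If $\theta=1$, then for every $s>0$,
$$s(x-p_j)=\lim_ns(1-\theta_n)q_n\in G,$$
because $0\in G_n$. Since $G$ is bounded, $x=p_j$. This proves (3.11).

Every $C_a$ is therefore bounded, contains $0$, and meets $\{\eta=0\}$ exactly in $G$. Let $v$ and $T_a$ be given by Lemma 2.3.

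4. *The contradiction.* In the situation of (3.11), the fixed points of $T_a$ are
$$z=\theta(p_j+vt_je)+(1-\theta)q,\qquad q\in G,\quad\theta\in[0,1].$$
By (3.9), $f(z)\ge-\theta t_j$. By (3.10), every minimizer therefore has $\theta\ge0.9$. For a minimizer it follows that
$$|\nu(z)-\theta\nu(c_j)|\le0.1+t_j\nu(w+ve).$$
So all minimizers satisfy $\nu(z)\le1/3$ if $j$ is large and even, and $\nu(z)\ge2/3$ if $j$ is large and odd.

Take $\psi=\min\{1,\max\{0,3\nu-1\}\}$. The function $a\mapsto\mathbb E\,\psi(x_\infty(T_a))$ equals $0$ on a dense subset of $\Delta$ and $1$ on another dense subset. By Lemma 2.3 it is of Baire class $1$. This contradicts (D1). $\square$

**Corollary 3.3.** *Let $f:\mathbb R^d\to\mathbb R$ be convex, where $d\ge3$. Some method with one limit solves (1.1) if and only if every nondegenerate segment on which $f$ is constant consists of global minimizers of $f$.*

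**Proof.** Suppose that $f$ is constant on a segment at a level above its infimum. Subgradients at the midpoint are orthogonal to the segment, so $(E_{\rm norm})$ fails.

Conversely, suppose that $(E_{\rm norm})$ fails for $x$, $g$ and $\{y_n\}$. Move a subsequence of the $y_n$ radially onto a small sphere about $x$ and take a cluster point $y$. Then $f(y)\le f(x)$ and $\langle g,y-x\rangle=0$, so $f$ is constant on $[x,y]$. $\square$

Thus, for $d\ge3$, a fixed point of least $\ell^p$-norm can always be found by a convergent iteration if $1<p<\infty$, but not if $p=1$ or $p=\infty$.

**Remark 3.4.** The hierarchical fixed point problem of [15, 20] asks for $x\in Fix(T)$ with $\langle x-Vx,p-x\rangle\ge0$ for all $p\in Fix(T)$, where $V$ is nonexpansive. For $Vx=x+b$ with $b\neq0$, this is the minimization of a nonzero linear function. Hence no algorithm solves this problem in general, even in $\mathbb R^3$.

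**Remark 3.5.** In Lemma 2.3 we have $T_a=I-\nabla\hat\varphi_a$, where the Moreau envelope $\hat\varphi_a(z)=\varphi_a(T_az)+\frac12\|z-T_az\|^2$ is convex and has a $1$-Lipschitz gradient. The proof of (2.2) applies to the values of $\hat\varphi_a$ as well. So all our lower bounds also hold for minimization over the minimizers of a smooth convex function accessed through its values and gradients.

## 4. A Quadratic Minimization Problem

We now determine how far the strong positivity assumed in [1, 19] can be relaxed. Convexity is not assumed in advance.

**Theorem 4.1.** *Let $\dim H\ge3$, let $A$ be bounded and self-adjoint, and let $f$ be given by (1.2), with $(A,b)\ne(0,0)$. The following are equivalent.*

(a) *$A\ge0$, and there is $c>0$ such that*
$$\langle Ax,x\rangle+\langle b,x\rangle^2\ge c\|x\|^2,\qquad x\in H.\tag{4.1}$$

(b) *For all parameters satisfying (1.4) and all starting points, the algorithm (1.3) solves (1.1) in norm.*

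(c) *Some method with one limit, possibly randomized, solves (1.1) in the weak topology.*

**Proof.** (a)$\Rightarrow$(b). For $g=Ax-b$ we have
$$f(x+d)-f(x)=\langle g,d\rangle+\tfrac12\langle Ad,d\rangle,\qquad\langle g,d\rangle=\langle x,Ad\rangle-\langle b,d\rangle.\tag{4.2}$$
Suppose that $f(x+d_n)\le f(x)$ and $\langle g,d_n\rangle\to0$. Then $\langle Ad_n,d_n\rangle\to0$, hence $Ad_n\to0$ and $\langle b,d_n\rangle\to0$. By (4.1), $d_n\to0$. Thus $f$ satisfies $(E_{\rm norm})$.

Write (1.3) as $x_{n+1}=z_n-\lambda_n\nabla f(z_n)$, where $z_n=\beta_nx_n+(1-\beta_n)Tx_n$. For a solution $q$, convexity and (4.2) give
$$f(x_{n+1})-f(q)\le\langle\nabla f(z_n),x_{n+1}-q\rangle+\tfrac12\|A\|\,\|x_{n+1}-z_n\|^2.$$
Multiply by $2\lambda_n$. After translating $q$ to $0$ and subtracting $f(q)$, we obtain (3.4) with $\alpha_n=0$ as soon as $\lambda_n\|A\|\le1/2$. Step 2 of the proof of Theorem 3.1 therefore applies with $\mu_n=\lambda_n$.

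If $f(q)>\inf_Hf$, Step 4 of that proof gives $x_n\to q$. If $f(q)=\inf_Hf$, then $b=Aq$, so $\langle b,x\rangle^2\le\langle Aq,q\rangle\langle Ax,x\rangle$. By (4.1), $A$ is strongly positive. This excludes (3.7), and again $x_n\to q$.

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). Suppose first that $\langle Ad,d\rangle<0$ for some $d$. After a translation along $d$, we may assume that $\langle\nabla f(0),d\rangle=0$. Choose $e\ne0$ orthogonal to $Ad$, and a closed hyperplane $H_0$ containing $d$ but not $e$. Then
$$f(sd+ve)=f(ve)+\tfrac12s^2\langle Ad,d\rangle.$$
For a word $\sigma$ with exactly $j$ ones, put
$$K_\sigma=\{(-1)^jsd:\ -1-2^{-j}\le s\le1+2^{-j-1}\}.$$
These segments decrease as $j$ increases. Apply Lemma 2.3 with $\eta=1$. If $a$ has exactly $j$ ones, then the unique minimizer $sd+ve$ has $s<-1$ for even $j$ and $s>1$ for odd $j$. Let $\psi$ be the functional $\langle Ad,\cdot\rangle/\langle Ad,d\rangle$ truncated to $[0,1]$. The resulting function of Baire class $1$ takes each of the values $0$ and $1$ on a dense set, contrary to (D1). Hence $A\ge0$.

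Suppose next that (4.1) fails. Then there are $d_n$ with $\|d_n\|\to\infty$ and $\langle Ad_n,d_n\rangle+\langle b,d_n\rangle^2\to0$. Since $f$ is not constant, we can choose $x,w$ with $f(w)<f(x)$. By (4.2), $f(x+d_n)\to f(x)$ and $\langle g,d_n\rangle\to0$. For suitable $\varepsilon_n\to0$, the points
$$y_n=(1-\varepsilon_n)(x+d_n)+\varepsilon_nw$$
satisfy $f(y_n)\le f(x)$ and $\langle g,y_n-x\rangle\to0$. They are unbounded, so $(E_{\rm weak})$ fails. This contradicts Theorem 3.2. $\square$

Condition (4.1) is strictly weaker than strong positivity. On $\mathbb R^3$, for example, (1.3) solves the problem for $f=\xi_1^2+\xi_2^2-\xi_3$, whereas no algorithm solves it for $f=\xi_1^2+\xi_2^2$.

## 5. A Hierarchy of Quadratic Minimization Problems

Given continuous convex functions $f_1,\dots,f_k$ on $H$, consider the problem
$$\text{find }x\in S_k,\qquad\text{where }S_0=Fix(T),\quad S_j=\operatorname*{argmin}_{S_{j-1}}f_j.\tag{5.1}$$
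An upper bound on the number of limits follows from the usual Tikhonov argument.

**Lemma 5.1.** *Let $h$ be continuous and strongly convex. There is a deterministic method with $k+1$ limits which, whenever $S_k\ne\emptyset$, converges in norm to the minimizer of $h$ over $S_k$.*

**Proof.** For $\varepsilon_1,\dots,\varepsilon_k>0$, put $h_{k+1}=h$ and $h_j=f_j+\varepsilon_jh_{j+1}$. Each $h_j$ is strongly convex. Let $q_j$ be its minimizer over $S_{j-1}$. Strongly convex functions satisfy $(E_{\rm norm})$, so (3.1) applied to $h_1$ converges to $q_1$. It remains to show that $q_j\to q_{j+1}$ as $\varepsilon_j\to0$, with the later parameters fixed.

For some $c>0$ independent of $\varepsilon_j$,
$$f_j(q_j)-f_j(q_{j+1})+\varepsilon_j\Big(h_{j+1}(q_j)-h_{j+1}(q_{j+1})+c\|q_j-q_{j+1}\|^2\Big)\le0.$$
The first difference is nonnegative, so the bracket is nonpositive. Since $h_{j+1}$ is bounded below, $q_j$ stays bounded and $f_j(q_j)\to f_j(q_{j+1})$. The weak cluster points of $q_j$ thus lie in $S_j$, whence $\liminf h_{j+1}(q_j)\ge h_{j+1}(q_{j+1})$. As the bracket is nonpositive, $q_j\to q_{j+1}$. $\square$

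In particular, when the conditions of Theorem 3.2 fail, problem (1.1) needs exactly two limits. For the lower bound with several levels we need two more lemmas. The first is a form of the classical failure of separation for the classes $\Sigma^0_m$.

**Lemma 5.2.** *For each $m\ge1$ there are disjoint $\Sigma^0_{m+1}$ sets $P_0,P_1\subset\Delta$ such that no function of Baire class $m$ equals $0$ on $P_0$ and $1$ on $P_1$.*

**Proof.** Let $U$ be as in (D3) for $\Sigma^0_{m+1}$. Split $a\in\Delta$ into its even and odd digits $a^0,a^1\in\Delta$, and put $U_i=\{a:(a^i,a)\in U\}$. By (D4), choose disjoint $\Sigma^0_{m+1}$ sets $P_i\subset U_i$ with $P_0\cup P_1=U_0\cup U_1$.

Suppose that $\Phi$ is of class $m$ and equals $i$ on $P_i$ for $i=0,1$. By (D2), there is $a$ such that the section of $U$ at $a^i$ is $\{\Phi\ne i\}$ for both $i$. For this $a$, we have $a\in U_i$ if and only if $\Phi(a)\ne i$. So $a\in U_0\cup U_1$, and hence $a\in P_i$ for some $i$. This gives both $\Phi(a)=i$ and $\Phi(a)\ne i$. $\square$

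Say that a family $(C_a)_{a\in\Delta}$ of nonempty subsets of $[0,1]^d$ has *rank $j$* if
$$C_a=[0,1]^d\cap\bigcap\{D_i:\ a\in E_i\}$$
for countably many nonempty compact convex sets $D_i\subset[0,1]^d$ and sets $E_i\in\Sigma^0_j$. The next lemma shows that one linear minimization can raise the rank by one.

**Lemma 5.3.** *Let $(C_a)$ have rank $j+1$ in $[0,1]^d$, where $j\ge1$. There is a family $(C_a')$ of rank $j$ in $[0,1]^{1+d}$ such that the minimizers of the first coordinate over $C'_a$ form a set $\{t_a\}\times C_a$.*

**Proof.** Write each $E_i$ as a countable union of $\Pi^0_j$ sets and repeat the $D_i$ accordingly. We may thus assume that $E_i\in\Pi^0_j$ for $i=1,2,\dots$. For a set $I$ of indices, define on $[0,1]^d$
$$\phi_I(y)=\sum_{i\in I}2^{-i}+\sum_{i\notin I}2^{-i}\frac{\operatorname{dist}(y,D_i)}{\sqrt d}.$$
This function is continuous and convex, takes values in $[0,1]$, and increases with $I$. Put
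$$D'_I=\{(t,y)\in[0,1]^{1+d}:\ t\ge\phi_I(y)\},\qquad I(a)=\{i:a\notin E_i\},\qquad C'_a=D'_{I(a)}.$$
Since $C_a\ne\emptyset$, the function $\phi_{I(a)}$ attains its minimum exactly on $C_a$. This proves the assertion about minimizers.

Moreover, $\phi_{I(a)}$ is the supremum of the $\phi_I$ over finite $I\subset I(a)$. So $C'_a$ is the intersection of those $D'_I$, with $I$ finite, for which $a\in\bigcap_{i\in I}(\Delta\setminus E_i)$. The latter sets belong to $\Sigma^0_j$. $\square$

Now let $f_j(x)=\frac12\langle A_jx,x\rangle-\langle b_j,x\rangle$, where each $A_j\ge0$ is bounded and self-adjoint. The directions in which $f_1,\dots,f_j$ are all constant form the subspaces
$$V_0=H,\qquad V_j=V_{j-1}\cap\ker A_j\cap b_j^\perp.$$

**Theorem 5.4.** *Let $m\ge1$ be the number of indices $j\le k$ with $V_j\ne V_{j-1}$. Suppose that $V_k\ne\{0\}$ and $\dim H\ge m+2$. Then (5.1) is solved in norm by a deterministic method with $m+1$ limits. No method with $m$ limits solves it, even with randomization and in the weak topology.*

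*Both statements remain true if a continuous strongly convex function is appended as a last level.*

**Proof.** 1. *Reduction to $m=k$.* If $f_j$ is constant on a segment with direction $d$, then $A_jd=0$ and $\langle b_j,d\rangle=0$, by (4.2). By induction, $S_j-S_j\subset V_j$. So if $V_j=V_{j-1}$, then $f_j$ is constant on $S_{j-1}$, and that level can be deleted. We may therefore assume that $m=k$.

Lemma 5.1 now gives both upper bounds. A solution of the problem with an appended level belongs to $S_m$, so it suffices to prove the lower bound for (5.1) with compact fixed point sets.

2. *Coordinates.* Choose $d_j\in V_{j-1}\setminus V_j$ for $j\le m$, and $0\ne d_{m+1}\in V_m$. These vectors are linearly independent. Since $\dim H\ge m+2$, they lie in a closed hyperplane $H_0$. Choose $e\notin H_0$.

For $j\le m$, the affine function $x\mapsto\langle\nabla f_j(x),d_j\rangle$ is not identically zero. After a translation, which does not change the $V_j$, none of these functions vanishes at $0$. Changing signs and shortening the vectors $d_j$ and $e$, we make them all positive at every point
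$$t_1d_1+\dots+t_{m+1}d_{m+1}+ve,\qquad t_1,\dots,t_{m+1},v\in[0,1].$$
For $i>j$ we have $d_i\in V_j$. Hence, for fixed $v$, the function $f_j$ depends only on $t_1,\dots,t_j$ and is strictly increasing in $t_j$. On any compact set of such points with fixed $v$, minimizing $f_1,\dots,f_m$ successively is therefore the same as minimizing $t_1,\dots,t_m$ successively.

3. *The sets.* Take $P_0,P_1$ from Lemma 5.2. Define $B_a=\{i\}$ for $a\in P_i$, and $B_a=[0,1]$ otherwise. This family has rank $m+1$ in $[0,1]$. Applying Lemma 5.3 $m$ times gives a family $(C_a)$ of rank $1$ in $[0,1]^{m+1}$. After $t_1,\dots,t_m$ are minimized successively over $C_a$, the last coordinate ranges exactly over $B_a$.

Let $D_i$ and the open sets $E_i$ describe $(C_a)$. Let $K_\sigma$ be the intersection of the cube with all those $D_i$ for which $E_i$ contains every extension of $\sigma$. Since the $E_i$ are open, $C_a=\bigcap_nK_{a|n}$. Identify the cube with a subset of $H_0$ by means of $d_1,\dots,d_{m+1}$.

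4. *The contradiction.* Suppose that a method with $m$ limits solves (5.1), and apply Lemma 2.3 with $\eta=1$. Take a continuous linear functional that equals $1$ at $d_{m+1}$ and vanishes at $d_1,\dots,d_m,e$. Let $\psi$ be its truncation to $[0,1]$.

By Steps 2 and 3, for $a\in P_i$ the function $\psi$ equals $i$ at every solution corresponding to $T_a$. Thus $a\mapsto\mathbb E\,\psi(x_\infty(T_a))$ is a function of Baire class $m$ that equals $0$ on $P_0$ and $1$ on $P_1$. This contradicts Lemma 5.2. $\square$

Taking $A_j=0$ gives the result announced in the abstract.

**Corollary 5.5.** *If $k\ge1$ and $\dim H\ge k+2$, then minimizing $k$ linearly independent continuous linear functionals successively over the fixed point set of an arbitrary nonexpansive mapping requires exactly $k+1$ iterated limits.*
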